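# A Converse to Information-Based Boosting for Learners with Few Calls or Little Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**　Information-based boosting succeeds when, under every balanced reweighting, some base hypothesis has mutual information with the label. We prove a converse. Let the target be a known rule $g$ applied to $k$ unknown members of a base class of size $N$. Let $\gamma$ be the information that the best single argument of $g$ is guaranteed to have about a balanced value of $g$. We consider all learners that reach the class through $N^{o(1)}$ calls to a weak learner maximizing a score of their choice, or through $N^{o(1)}$ bits exchanged by $k$ parties who each hold a part of it. For fixed $g$ and $\epsilon<1/2$, in the worst case over base classes and distributions, $(1+o(1))\ln N/(2\gamma\epsilon)$ noise-free examples are necessary and sufficient for expected error $\epsilon$. If $\gamma=0$, no number suffices. The dependence on $k$ is quadratic for majorities and exponential for decision lists, although unrestricted learners achieve linear dependence. We also determine the limiting error under label noise. If the weak learner optimizes over $r$ hypotheses jointly, our bounds on the number of examples match within a factor $r$. The lower bounds are unconditional, but they do not bound running time.

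**Key words**　boosting, mutual information, sample complexity, attribute-efficient learning, communication complexity

## 1. Introduction

Since the early work on boosting [6], its cost has mostly been analyzed under the assumption that the weak learner always has an edge. The optimal number of examples under this assumption is known up to a constant factor in terms of the VC dimension [16], and has been refined for individual base classes [4]. These lower bounds are statistical. For a target built from only $k$ of $N$ base hypotheses by a known rule, no statistical bound can exceed $O(k\ln N/\epsilon)$, which exhaustive search achieves.

A second line of work measures a weak hypothesis by its information about the label. It includes the analyses of decision trees [14] and branching programs [19], and Aslam's InfoBoost [1]. Takimoto, Koya and Maruoka [21] placed InfoBoost in a family, BP.InfoBoost, whose members divide the domain by each weak hypothesis and then merge some of the parts. They expected a suitable merging scheme to outperform InfoBoost, and proposed to choose each hypothesis by its information given the current partition. This raises a more general question. If hypotheses are selected one at a time, with arbitrary conditioning on the earlier ones and an arbitrary final combination, what can be learned, and from how many examples?

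In this paper, we answer this question in the worst case over base classes. Let $\gamma_1(g)$ be the least possible value of $\max_j I(Z_j;g(Z))$ when $g(Z)$ is balanced. For fixed $g$ and $\epsilon<1/2$ and $N\to\infty$, the best learner with $N^{o(1)}$ calls uses
$$(1+o(1))\,\frac{\ln N}{2\gamma_1(g)\,\epsilon}$$
noise-free examples. The same holds if $k$ parties each hold a part of the class and exchange $N^{o(1)}$ bits. Some values are as follows, where $\sim$ refers to $k\to\infty$.

| Rule on $k$ hypotheses | Coefficient of $(\ln N)/\epsilon$ |
|---|---|
| disjunction | $\sim k/\ln 2$ |
| at least $t$ of $k$ | $\Theta(t(k-t+1))$ |
| majority | $\sim k^2$ |
| alternating decision list | $2^{\Omega(k)}$ |
| not linearly separable | infinite |

InfoBoost is within a factor $O(\ln(1/\epsilon))$ of this number. Hence no merging scheme run for $N^{o(1)}$ rounds gains more than that factor in this worst case. Dividing does not enlarge the set of learnable rules either. What enlarges it is lookahead: a weak learner that optimizes over $r$ hypotheses jointly reaches exactly the polynomial threshold functions of degree at most $r$.

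These results follow from one theorem that also covers label noise. It shows, for example, that random classification noise changes $1/\epsilon$ into $1/\epsilon^2$ for every total, linearly separable rule that depends on at least two arguments.

The table extends a picture known from upper bounds. Winnow makes $O(tk\ln N)$ mistakes on $t$-of-$k$ rules [18], and InfoBoost matches greedy covering on disjunctions [9]. Klivans and Servedio [15] use polynomial threshold functions to attack Blum's problem [3] of learning decision lists attribute-efficiently. Earlier lower bounds restrict the learner in other ways, such as to greedy tree growing [22], to correlational statistical queries [7], or, for noisy halfspaces, to statistical queries [5]. Our learners may do anything with the examples and may output any predictor.

Our proofs use several existing ideas. Random irrelevant hypotheses appear in lower bounds on boosting rounds [6], [13], and Okoroafor [20] hides planted functions from an optimization oracle in a lower bound for multicalibration. Our algorithm combines exponential weights with a minimax step, in the manner of [17], and an online-to-batch conversion [10]. The truncation in Section 5 is borrowed from message compression [11].

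## 2. Preliminaries

Information is measured in nats. We assume $k\ge2$, $N\ge 2k$ and $1\le r\le k$. The letter $S$ ranges over the $r$-element subsets of $[k]=\{1,\dots,k\}$, and $z_S$ is the restriction of $z\in\{0,1\}^k$ to $S$.

A *task* consists of a finite label set $\mathcal Y$, a loss $\ell:\mathcal Y\times\{0,1\}^k\times\mathcal Y\to[0,1]$, and for each $z\in\{0,1\}^k$ a closed convex set $\mathcal N_z$ of distributions on $\mathcal Y$. Some of these sets, but not all, may be empty.

A *rule* is a nonconstant function $g$ from a subset of $\{0,1\}^k$ to $\{-1,+1\}$. In its *noise-free task*, $\ell(a,z,y)=[\![a\ne g(z)]\!]$ and $\mathcal N_z$ contains only the point mass at $g(z)$. In its task with *noise rate* $\eta$, the loss is the same and the label is flipped with probability $\eta$. In both, $\mathcal N_z$ is empty outside the domain of $g$.

An *instance* consists of a finite set $X$, a list $h_1,\dots,h_N:X\to\{0,1\}$, relevant indices $i_1,\dots,i_k$, and a distribution $D$ on $X\times\mathcal Y$. Writing $z(x)=(h_{i_1}(x),\dots,h_{i_k}(x))$, we require $D(\cdot\mid x)\in\mathcal N_{z(x)}$ for every $x$ of positive probability.

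Let $(x_0,y_0),\dots,(x_m,y_m)$ be drawn independently from $D$. A randomized learner receives the last $m$ pairs and the test point $x_0$, and outputs a prediction $a$. Its *risk* is the supremum of $\mathrm E\,\ell(a,z(x_0),y_0)$ over all instances with $N$ hypotheses. It knows the task, $N$, $X$ and the marginal of $D$ on $X$. It reaches the list in one of two ways.

- **Calls with lookahead $r$.** In each call the learner specifies a score, which is any real function of an $r$-tuple of indices and the corresponding truth tables. It receives the lexicographically first maximizing tuple and its truth tables. Calls may be adaptive. Selection by edge, by entropy, or by entropy given earlier hypotheses has lookahead 1.
- **Communication.** The list is cut into $k$ consecutive blocks of length $\lfloor N/k\rfloor$, with the remainder added to the last. Player $j$ knows block $j$. All players see the learner's input and public coins. They write at most $C\ge1$ bits on a blackboard, and the prediction is computed from what they all see. This model includes algorithms that make few passes over the list with small memory.

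Let $\mathcal P$ be the compact convex set of laws of $(Z,Y)$ under which the law of $Y$ given $Z=z$ lies in $\mathcal N_z$ whenever $z$ has positive probability. A *mixture* is a law $P$ of $(U,Z,Y)$, with $U$ finite-valued, such that $P(\cdot\mid u)\in\mathcal P$ for all $u$. Define
$$B(P)=\sum_uP(u)\min_a\mathrm E[\ell(a,Z,Y)\mid u],\qquad I_r(P)=\max_S I(Z_S;Y\mid U),$$
$$R_r(\rho)=\max\{B(P): I_r(P)\le\rho\}.\tag{1}$$
One may think of $U$ as the leaf reached in a branching program. Then $R_1(\rho)$ is the largest loss that can remain when no further division by a relevant hypothesis gains more than $\rho$.

The vectors $\bigl(B(P),(I(Z_S;Y\mid U))_S\bigr)$ form the convex hull of a continuous image of $\mathcal P$, which is compact. Taking $Z$ constant makes all the informations zero. Hence the maximum in (1) exists, and $R_r$ is nondecreasing, concave, and continuous on $(0,\infty)$.

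## 3. A learner with few calls

In this section, we construct a learner whose risk is essentially at most $R_r(r\ln N/m)$.

Fix $0<\delta\le1/2$ and put $\rho=r\ln N/m+4\delta$. Problem (1) is a strictly feasible convex program over the set of vectors just described. So there are multipliers $\lambda_S\ge0$ such that every $P\in\mathcal P$, viewed as a mixture with constant $U$, satisfies
$$B(P)-\sum_S\lambda_SI_P(Z_S;Y)\le V:=R_r(\rho)-\rho\sum_S\lambda_S.\tag{2}$$
The following lemma turns (2) into a prediction and an update.

**Lemma 1:** *Let $p_S$ be positive distributions on $\{0,1\}^r$. There are a distribution $\alpha$ on $\mathcal Y$ and positive distributions $q_S(\cdot\mid y)$ on $\{0,1\}^r$ such that, for all $P\in\mathcal P$,*
$$\mathrm E_P\Bigl[\sum_a\alpha(a)\ell(a,Z,Y)-\sum_S\lambda_S\ln\frac{q_S(Z_S\mid Y)}{p_S(Z_S)}\Bigr]\le V+2\delta\sum_S\lambda_S.$$

*Proof.* Restrict all entries of the $q_S$ to be at least $\delta2^{-r}$. The left side is then continuous, convex in $(\alpha,q)$ and affine in $P$, on compact convex sets. By the minimax theorem we may choose $(\alpha,q)$ after seeing $P$.

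Let $\alpha$ attain $B(P)$, and let $q_S(v\mid y)=(1-\delta)P(Z_S=v\mid y)+\delta2^{-r}$, with any admissible choice when $P(y)=0$. Then
$$\mathrm E_P\ln\frac{q_S(Z_S\mid Y)}{p_S(Z_S)}\ge\ln(1-\delta)+I_P(Z_S;Y)+\mathrm{KL}(P_{Z_S}\|p_S)\ge I_P(Z_S;Y)-2\delta.$$
Now apply (2). □

The algorithm is given in Fig. 1. For $\mathbf i\in[N]^r$, we write $h_{\mathbf i}(x)\in\{0,1\}^r$ for the vector of values at $x$. Each draw costs one call, because maximizing $\ln w_S(\mathbf i)$ plus independent standard Gumbel variables samples $\mathbf i$ with probability proportional to $w_S(\mathbf i)$.

> **Input:** $(x_1,y_1),\dots,(x_m,y_m)$ and $x_0$
>
> Let $n=\lceil4^{r-1}/\delta^3\rceil$, and $w_S(\mathbf i)=1$ for all $S$ and $\mathbf i\in[N]^r$.
>
> **for** $t=1$ **to** $m$ **do**
>
> 1. For each $S$, draw $n$ tuples independently with probability proportional to $w_S$. Let $\hat p_S^{t,x}(v)$ be the fraction of them with $h_{\mathbf i}(x)=v$.
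> 2. Let $p_S^{t,x}=(\hat p_S^{t,x}+\delta2^{-r})/(1+\delta)$. Obtain $\alpha^{t,x}$ and $q_S^{t,x}$ by applying Lemma 1 to $(p_S^{t,x})_S$.
> 3. Let $\varphi_{t,S}(v)=q_S^{t,x_t}(v\mid y_t)/p_S^{t,x_t}(v)$. Multiply each $w_S(\mathbf i)$ by $\varphi_{t,S}(h_{\mathbf i}(x_t))$.
>
> Choose $t\in[m]$ uniformly and **output** $a\sim\alpha^{t,x_0}$.

Fig. 1　The learner. The weights are kept implicitly, as scores.

**Theorem 1:** *For every task, the learner of Fig. 1 makes $\binom krm\lceil4^{r-1}/\delta^3\rceil$ calls with lookahead $r$ and has risk at most $R_r(r\ln N/m+4\delta)$. For $r=1$, it can be run in the communication model with $O(k(m+\ln N))$ bits per call.*

*Proof.* The map $x\mapsto\alpha^{t,x}$ is independent of $(x_t,y_t)$. So its expected loss on the test example equals its expected loss on $(x_t,y_t)$. Given $x_t$, the earlier examples and the draws up to round $t$, the law of $(z(x_t),y_t)$ lies in $\mathcal P$. Lemma 1 therefore bounds the expected loss of the learner by
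$$V+\sum_S\lambda_S\Bigl(2\delta+\frac1m\,\mathrm E\sum_{t=1}^m\ln\varphi_{t,S}(z_S(x_t))\Bigr).\tag{3}$$

Fix $S$. The inner sum is the logarithm of the final weight of the tuple $(i_j)_{j\in S}$, so it is at most the logarithm of the final total weight. The total weight starts at $N^r$.

In round $t$, let $\bar p(v)$ be the fraction of the weight on tuples with $h_{\mathbf i}(x_t)=v$, and drop the indices of $\hat p$, $p$ and $q$. The total weight is multiplied by
$$\sum_v\bar p(v)\frac{q(v\mid y_t)}{p(v)}\le\max_v\frac{\bar p(v)}{p(v)}.$$
Put $d=\delta2^{-r}$ and $\Delta_v=\bar p(v)-\hat p(v)$. Since $\Delta_v-d\le\Delta_v^2/(4d)$,
$$\frac{\bar p(v)}{p(v)}=(1+\delta)\Bigl(1+\frac{\Delta_v-d}{\hat p(v)+d}\Bigr)\le(1+\delta)\Bigl(1+\frac{\Delta_v^2}{4d^2}\Bigr).$$
Given the earlier rounds and $x_t$, the vector $\hat p$ is the empirical law of $n$ independent draws from $\bar p$. So $\mathrm E\sum_v\Delta_v^2\le1/n$, and the expected logarithm of the multiplier is at most $\delta+1/(4d^2n)\le2\delta$.

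The expectation in (3) is thus at most $r\ln N+2\delta m$. Hence (3) is at most $V+\rho\sum_S\lambda_S=R_r(\rho)$.

For $r=1$, take the Gumbel variables from the public coins. Each player writes the index of its best hypothesis and its values at $x_0,\dots,x_m$. This determines the winner and every value of it that the algorithm uses. □

## 4. A lower bound on the number of calls

Fix a mixture $P$ and $0<s\le1$. Let $b$ be the least positive value of $P(y\mid u)$, and put
$$\Lambda_r=(1+s)\,b^{-s}\,m\,I_r(P).\tag{4}$$
We show that beating $B(P)$ requires about $Ne^{-\Lambda_r}$ calls.

Both lower bounds use the following random target. Let $X$ consist of the pairs $(u,i)$, where $u$ is a value of $U$ and $i\in[M]$. Draw $f=(f_1,\dots,f_k):X\to\{0,1\}^k$ by choosing each $f(u,i)$ independently from $P(Z=\cdot\mid u)$. Call this law $Q$. An example is generated by drawing $u$ from $P$, $i$ uniformly, and $y$ from $P(Y=\cdot\mid u,Z=f(u,i))$. Any list in which $f_1,\dots,f_k$ are the relevant hypotheses gives an instance.

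We condition throughout on the event that $x_0,\dots,x_m$ have distinct second coordinates. For large $M$, this changes expected losses by an arbitrarily small amount. The triples $(u_t,f(x_t),y_t)$ are then independent with law $P$. Let
$$\omega=\bigl((x_t,y_t)_{t=0}^m,\ f(x_0)\bigr),$$
and let $\Pi$ be the law of $f$ given $\omega$. Write $\Pi_S$ and $Q_S$ for the corresponding laws of $f_S$. Their ratio is
$$L_S=\frac{\Pi_S(f_S)}{Q_S(f_S)}=\frac1{P(f_S(x_0)\mid u_0)}\prod_{t=1}^m\frac{P(f_S(x_t)\mid u_t,y_t)}{P(f_S(x_t)\mid u_t)}.\tag{5}$$

Call a prediction *blind* if it is computed from the training examples, $x_0$, and randomness independent of $\omega$. Given $u_0$, such a prediction is independent of $(f(x_0),y_0)$. So its expected loss is at least $B(P)$.

**Lemma 2:** *For $0<\kappa<1$ and $\tau=e^{\Lambda_r}(2^r/\kappa)^{1/s}$, every $S$ satisfies $\Pr(L_S>\tau)\le\kappa$.*

*Proof.* The factors in (5) are independent. The $s$th moment of the first is $\mathrm E\sum_vP(Z_S=v\mid U)^{1-s}\le2^r$, where the sum is over the support.

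Let $\xi=P(Z_S\mid U,Y)/P(Z_S\mid U)$, which lies in $[0,1/b]$. Let $\mathrm E'$ denote expectation when $Z_S$ and $Y$ are drawn independently given $U$. Then $\mathrm E'\xi=1$ and $\mathrm E'\xi\ln\xi=I(Z_S;Y\mid U)$. Each remaining factor in (5) has $s$th moment $\mathrm E'\xi^{1+s}$. On $[0,1/b]$,
$$\xi^{1+s}-1-(1+s)(\xi-1)\le s(1+s)b^{-s}(\xi\ln\xi-\xi+1),$$
because both sides and their first derivatives vanish at 1, and the second derivatives satisfy the same inequality.

So $\mathrm E'\xi^{1+s}\le1+s(1+s)b^{-s}I_r(P)$, and $\mathrm E L_S^s\le2^re^{s\Lambda_r}$. Markov's inequality completes the proof. □

**Theorem 2:** *Let $0<\delta<1$. If a learner with $m$ examples and at most $T$ calls of lookahead $r$ has risk at most $B(P)-\delta$, then*
$$T\ge\frac Nk\,e^{-\Lambda_r}\Bigl(\frac{\delta}{3(2k)^r}\Bigr)^{1+1/s}.$$

*Proof.* Let the list consist of $n=\lfloor N/k\rfloor$ groups of $k$ hypotheses, padded with constant functions. A uniformly random group $G$ is $f$. The other groups are independent draws from $Q$. Take $M$ so large that the conditioning changes the expected loss by at most $\delta/3$.

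Besides the true run of the learner, consider the *hidden run*. It uses the same coins, but every call maximizes only over tuples that avoid group $G$. Its prediction is blind. Since the true run has expected loss at most $B(P)-2\delta/3$, the two runs differ with probability at least $2\delta/3$.

Let $E_S$ be the following event: at some call of the hidden run, a tuple that uses from group $G$ only members in $S$ is preferred to the tuple returned. Preference means higher score, with the fixed rule for ties. A tuple has at most $r$ members, so the runs agree unless some $E_S$ occurs. Conversely, if $E_S$ occurs, then at the first call where the runs differ, the true run receives a tuple that meets group $G$.

Now replace group $G$ by an independent draw from $Q$, keeping $\omega$, and denote this experiment by $\Pr_0$. Here $G$ is independent of the true run, which meets at most $rT$ groups. So $\Pr_0(E_S)\le rT/n$.

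The event $E_S$ depends on the contents of group $G$ only through its members in $S$. We may therefore change measure by $L_S$. Lemma 2, with $K=\binom kr$ and $\kappa=\delta/(3K)$, gives
$$\Pr(E_S)\le\kappa+\tau\Pr\nolimits_0(E_S)\le\kappa+\tau rT/n.$$
Summing over $S$ yields $K\tau rT/n\ge\delta/3$. The claim follows from $n\ge N/(2k)$, $2r\le2^r$ and $K\le k^r$. □

## 5. A lower bound on communication

A player can compute any function of its whole block, so the preceding argument does not apply. We reduce instead from *unique disjointness*. In that problem, player $j$ holds a set $A_j\subseteq[n]$. Either the sets are pairwise disjoint, or they have one common element and are otherwise pairwise disjoint.

**Lemma 3** ([8], [12]): *There is an absolute constant $c_0>0$ such that every public-coin blackboard protocol distinguishing the two cases with error at most $1/3$ writes at least $c_0n/k$ bits in the worst case.*

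**Theorem 3:** *There is an absolute constant $c>0$ such that the following holds for $0<\delta<1$. If a learner with $m$ examples and $C$ bits of communication has risk at most $B(P)-\delta$, then*
$$C\ge c\,N\,e^{-\Lambda_1}\Bigl(\frac{\delta}{16k}\Bigr)^{3+1/s}.$$

*Proof.* Take $r=1$ and $\kappa=\delta/(8k)$ in Lemma 2, so that $\tau=e^{\Lambda_1}(16k/\delta)^{1/s}$. It suffices to prove $C\ge c\delta^2N/(k^3\tau)$. Put
$$n_1=\lfloor N/k\rfloor,\qquad\zeta=\frac1{\tau+1},\qquad\mu=n_1\zeta\ge\frac N{4k\tau},\qquad n=\lfloor\mu/2\rfloor.$$
If $\mu<(8k/\delta)^2$, the claim follows from $C\ge1$ for any $c\le1/256$. So assume $\mu\ge(8k/\delta)^2$.

In the *planted experiment*, block $j$ contains $f_j$ at a uniformly random one of its first $n_1$ positions, and independent draws from $Q_j$ at the other $n_1-1$. Any remaining positions hold constants. For large $M$, the expected loss in this experiment is at most $B(P)-7\delta/8$.

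Given $\omega$, to *truncate* a draw from $\Pi_j$ means to replace it by a fresh draw from $Q_j$ if $L_j>\tau$. The resulting law $\Pi'_j$ satisfies $\Pi'_j\le(\tau+1)Q_j$. Hence
$$Q_j=\zeta\Pi'_j+(1-\zeta)Q'_j\tag{6}$$
for some probability law $Q'_j$.

Given sets $A_1,\dots,A_k\subseteq[n]$, the players publicly draw $\omega$ and then $n$ independent tuples $f^1,\dots,f^n$ from $\Pi$. Player $j$ builds its block without communication.

1. It forms a sequence of $n_1$ functions. For $i\in A_j$, entry $i$ is the truncation of $f^i_j$. Every other entry is a fresh draw from $\Pi'_j$.
2. It draws $K_j\sim\mathrm{Bin}(n_1,\zeta)$ and keeps the first $K_j$ entries.
3. It adds $n_1-K_j$ independent draws from $Q'_j$ and shuffles the result uniformly.

The players run the learner on these blocks with fresh coins. They all know $\omega$, so they all know the loss of its prediction.

Suppose the sets are disjoint. Each public tuple is then used by at most one player, so all entries are independent given $\omega$. By (6), block $j$ consists of independent draws from $Q_j$, and this law does not depend on $\omega$. The prediction is blind, and the expected loss is at least $B(P)$.

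Suppose instead that $i^*$ is the common element, and identify $f^{i^*}$ with $f$. By (6), block $j$ of the planted experiment is a shuffle of $f_j$, $K'_j-1$ draws from $\Pi'_j$, and $n_1-K'_j$ draws from $Q'_j$, where $K'_j-1\sim\mathrm{Bin}(n_1-1,\zeta)$. We can therefore couple the two experiments so that they agree unless, for some $j$, one of three events occurs.

- The entry $f_j$ is replaced in the truncation. This has probability at most $\kappa$.
- $K_j<n$. By Chebyshev's inequality, this has probability at most $4/\mu$.
- $K_j\ne K'_j$. Since $\Pr(K'_j=i)=(i/\mu)\Pr(K_j=i)$, an optimal coupling gives this probability $\mathrm E|K_j-\mu|/(2\mu)\le1/(2\sqrt\mu)$.

Summed over $j$, these probabilities are at most $\delta/4$. So the expected loss is at most $B(P)-\delta/2$.

Repeat the simulation $\lceil16/\delta^2\rceil$ times independently, and compare the average loss with $B(P)-\delta/4$. By Hoeffding's inequality, this solves unique disjointness with error at most $e^{-2}$. Lemma 3 gives $\lceil16/\delta^2\rceil C\ge c_0n/k$. Since $n\ge\mu/4\ge N/(16k\tau)$, the claim follows. □

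## 6. The number of examples

We first combine the three bounds for an arbitrary task, and then evaluate the result for rules.

**Theorem 4:** *Fix a task, $r$ and $\rho>0$. Let $N\to\infty$ with $\ln N/m\to\rho$.*

*(a) The least limiting risk of learners with $N^{o(1)}$ calls of lookahead 1 is $R_1(\rho)$. The same is true for $N^{o(1)}$ bits of communication.*

*(b) With $N^{o(1)}$ calls of lookahead $r$, it lies between $R_r(\rho)$ and $R_r(r\rho)$.*

*(c) For $0\le\beta<1$, a budget of $N^{\beta+o(1)}$ calls leaves risk at least $R_r((1-\beta)\rho)-o(1)$. For $r=1$, so does the same budget of bits.*

*Proof.* For the upper bounds, use Theorem 1 with $\delta=1/\ln N$ and the continuity of $R_r$. The numbers of calls and bits are polynomial in $\ln N$.

For (c), take $0<\rho'<(1-\beta)\rho$ and a mixture $P$ attaining $R_r(\rho')$. Choose $s$ so small that $(1+s)b^{-s}\rho'<(1-\beta)\rho$. By (4), $Ne^{-\Lambda_r}\ge N^{\beta'}$ for some fixed $\beta'>\beta$ and all large $N$. For every fixed $\delta$, Theorems 2 and 3 show that the risk eventually exceeds $R_r(\rho')-\delta$. Let $\delta\to0$ and $\rho'\to(1-\beta)\rho$. The case $\beta=0$ gives the lower bounds in (a) and (b). □

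For a rule $g$, call a law of $Z$ on its domain *balanced* if $\mathrm E\,g(Z)=0$, and define
$$\gamma_r(g)=\min_{\text{balanced}}\ \max_S I(Z_S;g(Z)).$$
Let $J(\nu,\nu')=\min_p\frac12\bigl(\mathrm{KL}(\nu\|p)+\mathrm{KL}(\nu'\|p)\bigr)$ be the Jensen–Shannon divergence. It is jointly convex. It equals the information between a balanced label and an observation with conditional laws $\nu$ and $\nu'$.

**Lemma 4:** *The noise-free task of $g$ has $R_r(\rho)=\min\{1/2,\ \rho/(2\gamma_r(g))\}$, read as $1/2$ if $\gamma_r(g)=0$.*

*Proof.* Mix an optimal balanced law, with weight $\min\{1,\rho/\gamma_r(g)\}$, and a point mass. This attains the stated value. Clearly $B(P)\le1/2$ for every mixture.

Let $P$ be a mixture with $B(P)>0$, and put $e_u=\min_yP(y\mid u)$, so that $B(P)=\sum_uP(u)e_u$. For $e_u>0$, let $\nu_{u,y}$ be the law of $Z$ given $u$ and $y$. Denoting marginals by a superscript $S$,
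$$I(Z_S;Y\mid U=u)=\sum_yP(y\mid u)\,\mathrm{KL}\bigl(\nu^S_{u,y}\,\|\,P_{Z_S\mid u}\bigr)\ge2e_uJ(\nu^S_{u,+},\nu^S_{u,-}).$$
Let $\nu_y=\sum_uP(u)e_u\nu_{u,y}/B(P)$, which is a law on $g^{-1}(y)$. Convexity gives $I(Z_S;Y\mid U)\ge2B(P)J(\nu_+^S,\nu_-^S)$. Maximizing over $S$ yields $I_r(P)\ge2B(P)\gamma_r(g)$. □

**Theorem 5:** *Consider the noise-free task of a rule $g$, and write $\gamma_r=\gamma_r(g)$.*

*(a) Fix $g$ and $0<\epsilon<1/2$, and let $N\to\infty$. If $\gamma_1>0$, then $(1+o(1))\ln N/(2\gamma_1\epsilon)$ examples are necessary and sufficient for risk $\epsilon$ with $N^{o(1)}$ calls of lookahead 1, or with $N^{o(1)}$ bits. With $N^{o(1)}$ calls of lookahead $r$ and $\gamma_r>0$, the number lies between $1-o(1)$ and $r+o(1)$ times $\ln N/(2\gamma_r\epsilon)$.*

*(b) For fixed $g$ and $\epsilon<1/2$ with $\gamma_r=0$, risk $\epsilon$ requires $\Omega(N)$ calls of lookahead $r$, whatever the number of examples. If $\gamma_1=0$, it also requires $\Omega(N)$ bits.*

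*(c) For all $g$, $N$, $m$ and $0<\epsilon\le1/4$, risk $\epsilon$ requires, in the respective models,*
$$T\ge\frac Nk\Bigl(\frac\epsilon{3(2k)^r}\Bigr)^2e^{-16\epsilon\gamma_rm},\qquad C\ge cN\Bigl(\frac\epsilon{16k}\Bigr)^4e^{-16\epsilon\gamma_1m}.$$

*Proof.* Part (a) follows from Theorem 4 and Lemma 4, since a learner may ignore surplus examples.

For (b), apply Theorems 2 and 3 to an optimal balanced law. It has $B(P)=1/2$ and $\Lambda_r=0$.

For (c), mix that law, with weight $4\epsilon$, and a point mass. Then $B(P)=2\epsilon$, $I_r(P)=4\epsilon\gamma_r$ and $b=1/2$. Take $\delta=\epsilon$ and $s=1$. □

Next we estimate $\gamma_r$. Let $\chi_A(z)=(-1)^{\sum_{j\in A}z_j}$. Let $W_r(g)$ be the least value of $\sum_{A\ne\emptyset}|c_A|$ over real polynomials $p=\sum_{|A|\le r}c_A\chi_A$ with $g\,p\ge1$ on the domain of $g$. Put $W_r(g)=\infty$ if there is no such polynomial. We identify a law on $\{0,1\}$ with its mean.

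**Lemma 5:**

*(a) $1/(2W_r(g)^2)\le\gamma_r(g)\le2^{r/2}/W_r(g)$. In particular, $\gamma_r(g)>0$ exactly when $g$ is a polynomial threshold function of degree at most $r$.*

*(b) For $1\le t\le k$, the rule "at least $t$ of $k$" has $\gamma_1=J(t/k,(t-1)/k)$.*

*(c) Let $g(z)=(-1)^j$, where $j$ is the largest index with $z_j=1$, and $j=0$ for $z=0$. This decision list has $\gamma_1\le(\ln2)/F_{k-1}$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.*

*Proof.* (a) By linear programming duality,
$$1/W_r(g)=\min_{\text{balanced}}\ \max_{0<|A|\le r}|\mathrm E[g\chi_A]|.$$
For $A\subseteq S$, Pinsker's inequality gives $I(Z_S;g(Z))\ge(\mathrm E[g\chi_A])^2/2$. This proves the lower bound.

For the upper bound, $J(\nu^S_+,\nu^S_-)$ is at most the total variation distance between the two conditional laws. By the Cauchy–Schwarz inequality and Parseval's identity, that distance is at most $\bigl(\sum_{A\subseteq S}(\mathrm E[g\chi_A])^2\bigr)^{1/2}$. Apply this to the minimizing balanced law.

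(b) The conditional means of the coordinates average at least $t/k$ on the positive class and at most $(t-1)/k$ on the negative class. Since $J$ is convex and increases as its arguments move apart, some coordinate has information at least $J(t/k,(t-1)/k)$. The uniform laws on Hamming weights $t$ and $t-1$ give equality.

(c) For $j\ge1$, let $z^j$ have ones at position $j$ and at all $i<j$ with $j-i$ odd. Give it weight $w_j$, where $w_k=1$ and $w_i=w_{i+1}+w_{i+3}+\cdots$ for $1\le i<k$. Then $w_{k-i}=F_i$ for $1\le i<k$.

The points with odd $j$ have total weight $\Sigma\ge w_1=F_{k-1}$, and those with even $j\ge2$ have total weight $w_1$. Give the zero vector weight $\Sigma-w_1$ and normalize. The resulting law is balanced, and by the definition of $w_i$, every coordinate $i<k$ is independent of the label. Coordinate $k$ has information $J(1/\Sigma,0)\le(\ln2)/\Sigma$. □

The table in Section 1 follows from the standard estimates $J(a,0)\sim(a\ln2)/2$ and $J(\frac12+a,\frac12-a)\sim2a^2$ as $a\to0$, together with
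$$J(a,a')=\Theta\Bigl(\frac{(a-a')^2}{(a+a')(2-a-a')}\Bigr).$$
By Theorem 5(c), learning the decision list to error $1/4$ from at most $F_{k-1}$ examples takes $\Omega(N/k^4)$ bits of communication. In contrast, $\gamma_k(g)=\ln2$ for every rule. So an unrestricted learner needs at most $(1+o(1))k\log_2N/(2\epsilon)$ examples.

Lookahead helps with decision lists only slowly. Beigel [2] proved that an integer polynomial of degree $r$ in $z_1,\dots,z_k$ whose sign is the list in Lemma 5(c) has total weight $2^{\Omega(k/r^2)}$. Scaling, rounding and changing the basis cost a factor $k^{O(r)}$. Lemma 5(a) thus gives $1/\gamma_r\ge2^{\Omega(k/r^2)}k^{-O(r)}$. For $r=o((k/\ln k)^{1/3})$, this matches the trade-off of [15] up to logarithmic factors in the exponent.

We now compare InfoBoost with the optimum. Its selection criterion is
$$H_D(Y\mid h)=2\sum_v\sqrt{D(h=v,Y=1)\,D(h=v,Y=-1)},$$
and its training error is at most the product of these values over the rounds [1], [21].

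**Lemma 6:** *Let $\gamma=\gamma_1(g)>0$ and $0<\epsilon<1/2$. Suppose the weak learner minimizes $H_D(Y\mid h)$, and infinite weights are replaced by large finite ones. Then InfoBoost, stopped after $T=\lceil(2/\gamma)\ln(4/\epsilon)\rceil$ rounds, reaches risk $\epsilon$ on the noise-free task from $O((T/\epsilon)\ln(N/\epsilon))$ examples.*

*Proof.* If only one label occurs in the sample, the training error is zero. Otherwise, rescale the two classes of the current weighting to equal mass. This cannot decrease $H_D(Y\mid h)$, and some relevant $h$ now has information at least $\gamma$.

The binary entropy in bits is at least $4q(1-q)$. Jensen's inequality therefore gives $H_D(Y\mid h)\le\sqrt{1-\gamma/\ln2}<e^{-\gamma/2}$. The strict inequality leaves room for finite weights. So the training error is at most $\epsilon/4$.

The master hypothesis is an affine threshold function of $T$ base hypotheses. Such functions produce at most $N^T(2em/(T+1))^{T+1}$ labelings of $2m$ points. The relative deviation bound [23] states that, with probability $1-\epsilon/4$, every function in a class with $\Gamma$ such labelings has error at most twice its training error plus $O(\ln(\Gamma/\epsilon)/m)$. The stated sample size makes the last term at most $\epsilon/4$. □

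For large $N$, this is $O(\ln(1/\epsilon))$ times the bound of Theorem 5(a), which applies to every merging scheme.

Finally, we evaluate Theorem 4 under random classification noise.

**Theorem 6:** *Consider the task of a rule $g$ with noise rate $0<\eta<1/2$, and let $\rho>0$.*

*(a) $R_1(\rho)\le W_1(g)\sqrt{\rho/2}\,/(1-2\eta)$.*

*(b) If $g$ is total and depends on at least two arguments, then $R_1(\rho)=\Omega(\sqrt\rho)$ as $\rho\to0$, with a constant depending on $g$ and $\eta$.*

*(c) For majority with odd $k\ge3$, $R_1(\rho)\ge\min\{1/2,\ k\sqrt{\eta\rho}/(3(1-2\eta))\}$.*

*Proof.* Write $\chi_j=\chi_{\{j\}}$. Every law in $\mathcal P$ has $\mathrm{Cov}(\chi_j,Y)=(1-2\eta)\,\mathrm{Cov}(\chi_j,g)$ and $\mathrm{Var}\,Y\ge2\eta$. Pinsker's inequality and the $\chi^2$ bound on information give
$$\tfrac12\mathrm{Cov}(\chi_j,Y)^2\le I(Z_j;Y)\le\frac{\mathrm{Cov}(\chi_j,Y)^2}{\mathrm{Var}\,\chi_j\ \mathrm{Var}\,Y}.\tag{7}$$

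(a) Let $p$ attain $W_1(g)$, and let $e\le1/2$ be the probability of the rarer value of $g$. Then $\mathrm{Cov}(p,g)\ge4e(1-e)\ge2e$. By (7),
$$2e(1-2\eta)\le\sum_j|c_{\{j\}}|\sqrt{2I(Z_j;Y)}.$$
Apply this given each value of $U$ and average. Jensen's inequality yields $2B(P)(1-2\eta)\le W_1(g)\sqrt{2\rho}$.

(b) If both classes of $g$ lay in facets of the cube, these facets would be opposite and $g$ would depend on one argument. So on one class no coordinate is constant. Let $Z$ be uniform on that class with probability $1-e$, and a fixed point of the other class with probability $e\le1/2$. The covariances are $O(e)$, and the variances are bounded away from zero. Thus $B(P)=e$ and, by (7), $I_1(P)=O(e^2)$.

(c) Let $Z$ be uniform on Hamming weight $(k+1)/2$ with probability $e\le1/2$, and uniform on weight $(k-1)/2$ otherwise. Then $|\mathrm{Cov}(\chi_j,g)|\le4e/k$ and $\mathrm{Var}\,\chi_j\ge8/9$. So $B(P)=e$ and $I_1(P)\le9e^2(1-2\eta)^2/(\eta k^2)$. □

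Majority has $W_1\le k$. Hence, for fixed $k$, $\eta$ and $\epsilon<1/2$, the optimal number of examples with $N^{o(1)}$ calls of lookahead 1, or $N^{o(1)}$ bits, lies asymptotically between $\eta/9$ and $1/2$ times
$$\frac{k^2\ln N}{(1-2\eta)^2\epsilon^2}.$$

## 7. Remarks and future works

(1) Our bounds restrict access to the base class. An algorithm with time polynomial in $N$ can store the whole list and examine correlations within it. We therefore do not settle Blum's problem [3] for general polynomial-time algorithms.

(2) A class of size $N$ has VC dimension at most $\log_2N$. So for fixed $g$ and $\epsilon$, Theorem 5 gives a lower bound of $\Omega(d/(\gamma_r\epsilon))$ examples over classes of VC dimension at most $d$, for learners with $2^{o(d)}$ calls.

(3) The constant is exact only for lookahead 1 and budgets $N^{o(1)}$. The factor $r$ in Theorem 4(b) and the exact trade-off for budgets $N^\beta$ remain open.

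(4) The learner of Fig. 1 perturbs its scores at random. We do not know whether a weak learner that only minimizes weighted error permits the same constant.

(5) All results concern the worst base class. For a particular class and distribution, a good merging scheme may still be much better than InfoBoost. It would be useful to identify conditions under which this happens.
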